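# Universal Backward Error Bounds for Energy-Reducing Iterations on Hermitian Semidefinite Linear Systems and Applications to Schwarz Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantitative theorem is proved for iterations that start from zero and do not increase the energy of a Hermitian positive semidefinite system, consistent or not. If each step lowers the energy by a fixed multiple of the squared residual norm, then all but $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterates have backward error at most $\varepsilon$, whatever the condition number. The theorem is applied to additive and multiplicative Schwarz methods with possibly singular local problems and uniformly contractive local solvers. The constants depend only on the coupling of the subdomains, the local contraction factor, and the damping. For stationary versions of these methods, the $k$th iterate has backward error $O(1/k)$. Both orders are sharp: the logarithm is needed already for Gauss-Seidel sweeps that change direction. In the standard model of floating point arithmetic, Gauss-Seidel obeys the same $O(\varepsilon^{-1}\log\varepsilon^{-1})$ bound for first reaching any tolerance $\varepsilon$ above a multiple of the unit roundoff, with constants depending only on the number of nonzeros per row.

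**Key words.** linear systems, Hermitian semidefinite systems, singular systems, backward error, stationary iterative methods, Gauss-Seidel, algebraic Schwarz methods

**AMS subject classifications.** 65F10, 65F20, 65G50, 65N55.

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$ be nonzero, Hermitian and positive semidefinite, and let $b\ne0$. We study iterations for

$$Ax=b. \tag{1.1}$$

The matrix may be singular or arbitrarily ill conditioned, and $b$ need not lie in $\mathrm{Range}(A)$. The basic example is the stationary iteration

$$x^{k+1}=x^k+\widetilde M(b-Ax^k),\qquad x^0=0, \tag{1.2}$$

with iteration matrix $H=I-\widetilde MA$, where $\widetilde M$ may be singular. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A=(x^HAx)^{1/2}$ for the energy seminorm.

Frommer, Nabben, and Szyld [7], extending a theorem of Keller [12], showed that (1.2) converges for every $b\in\mathrm{Range}(A)$ if

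$$\|Hx\|_A<\|x\|_A\quad\text{for all }x\notin\mathrm{Null}(A). \tag{1.3}$$

They verified (1.3) for a large family of Schwarz methods. Their theorem gives no rate. The classical rate estimates [8], [19] deteriorate with the smallest nonzero eigenvalue. Sublinear estimates, such as those in [2], [15], involve instead the size of a level set or a norm of the initial error.

We ask how many steps these methods need on an arbitrary system when accuracy is measured by the backward error.

**Definition 1.1.** *The backward error of $x\ne0$ is*

$$\eta(x)=\min\Big\{\frac{\|E\|}{\|A\|}:(A+E)x=b\Big\}=\frac{\|b-Ax\|}{\|A\|\,\|x\|},$$

*and $\eta(0)=\infty$.*

The second expression is due to Rigal and Gaches [16].

The closest earlier result is that of Dereziński, Nakatsukasa, and Rebrova [6]. They discovered that Richardson's iteration, $\widetilde M=I/\|A\|$, satisfies $\eta(x^k)\le1/k$ on every semidefinite system, and they called such a rate *universal*. They also constructed a Krylov method with rate $O(1/k^2)$, which is optimal in terms of matrix-vector products [5]. Their proof for Richardson's iteration diagonalizes $A$ and uses that $\widetilde M$ commutes with it. It therefore does not apply to Gauss-Seidel or Schwarz methods. They work in exact arithmetic and name finite precision as a direction for future work.

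We show that universal convergence is a consequence of energy reduction and needs neither commutativity nor linearity. For iterations started from zero, our results are as follows.

1. If every step lowers the energy by at least $\alpha\|b-Ax^k\|^2/\|A\|$, with $0<\alpha\le1$, then only $O(\alpha^{-1}\varepsilon^{-1}\log\varepsilon^{-1})$ iterates in the whole sequence have backward error above $\varepsilon$ (Theorem 2.1 and Corollary 2.2).
2. If the iteration is also stationary and satisfies a sector condition, then $\eta(x^k)=O(1/k)$ for every $k$ (Theorem 2.4).
3. Damped additive and multiplicative Schwarz methods with uniformly contractive local solvers satisfy both conditions, provided the local problems are solvable. The constants do not involve the conditioning of $A$ or of the local matrices (Theorems 3.3 and 3.4).
4. In floating point arithmetic, without underflow or overflow, Gauss-Seidel reaches a backward error of order $m^3u$ on every real semidefinite system with positive diagonal and at most $m$ nonzeros per row. Here $u$ is the unit roundoff, and the number of sweeps has a universal bound (Theorem 3.7).
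5. For Gauss-Seidel with bounded coupling, the worst-case number of sweeps needed to reach backward error $\varepsilon$ is of exact order $\varepsilon^{-1}$ when the ordering is fixed. It is of exact order $\varepsilon^{-1}\log\varepsilon^{-1}$ when the ordering may vary (Section 4).

These results concern the classical methods as they stand. They do not give a solver faster than the Krylov method of [6].

Regarding item 4, Woźniakowski [18] proved backward stability of Gauss-Seidel for positive definite matrices with Property A. Bollen [3] proved it for the gradient and Gauss-Southwell methods in the definite case. Higham and Knight [11] analyzed rounding errors for singular systems, with bounds involving series in the powers of the iteration matrix.

Section 2 contains the two general theorems. Section 3 applies them to splittings, Schwarz methods, and floating point computation. Section 4 proves the lower bounds, and Section 5 concludes.

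## 2. A fundamental estimate

Define the energy

$$J(x)=x^HAx-2\Re\,b^Hx .$$

If $Ax^*=b$, then $J(x)=\|x-x^*\|_A^2-\|x^*\|_A^2$. If (1.1) is inconsistent, $J$ is unbounded below. In both cases, with $r=b-Ax$,

$$J(x)-J(x+d)=2\Re\,r^Hd-\|d\|_A^2 . \tag{2.1}$$

For $0<\varepsilon\le1$ put

$$N(\varepsilon)=\frac{17}{\varepsilon}\Big(5+2\log_2\frac1\varepsilon\Big).$$

The following theorem assumes nothing about how the iterates are produced.

**Theorem 2.1.** *Let $x^0,x^1,\dots$ be a finite or infinite sequence with $0\ge J(x^0)\ge J(x^1)\ge\cdots$, and let $0<\varepsilon\le1$. Let $\mathcal B$ be the set of indices $k$ such that $\eta(x^k)>\varepsilon$ and $x^{k+1}$ is defined. For $k\in\mathcal B$ put $r^k=b-Ax^k$ and*

$$\alpha_k=\|A\|\,\frac{J(x^k)-J(x^{k+1})}{\|r^k\|^2}.$$

*Then*

$$\sum_{k\in\mathcal B}\min\{\alpha_k,1/\varepsilon\}\le N(\varepsilon). \tag{2.2}$$

*Proof.* Replacing $A,b,x$ by $A/\|A\|$, $b/\|b\|$, $x\|A\|/\|b\|$ changes neither $\eta$ nor $\alpha_k$. So assume $\|A\|=\|b\|=1$.

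We first show that large iterates have small backward error. If $J(x)\le0$, then $\|Ax\|^2\le x^HAx\le2\|x\|$. If moreover $\|x\|\ge4/\varepsilon^2$, then

$$\eta(x)\le\frac{1+\sqrt{2\|x\|}}{\|x\|}\le\frac{\varepsilon^2}4+\frac{\varepsilon}{\sqrt2}<\varepsilon .$$

Hence $\|x^k\|<4/\varepsilon^2$ for all $k\in\mathcal B$.

Put $R_l=2^{l-1}$. Let $\mathcal B_0$ consist of the $k\in\mathcal B$ with $\|x^k\|\le R_0$. For $l\ge1$, let $\mathcal B_l$ consist of those with $R_l/2<\|x^k\|\le R_l$. The set $\mathcal B_l$ is empty unless $l<4+2\log_2(1/\varepsilon)$. It therefore suffices to show that each $\mathcal B_l$ contributes at most $17/\varepsilon$ to (2.2).

Fix $l$, write $R=R_l$, and let $k\in\mathcal B_l$. Then $\|r^k\|\ge\varepsilon R/2$. For $l\ge1$ this follows from $\eta(x^k)>\varepsilon$, and for $l=0$ from $\|r^k\|\ge1-\|x^k\|\ge1/2$.

Let $J_R$ be the minimum of $J$ on the ball $\|x\|\le R$, and put $\delta_j=J(x^j)-J_R$ for all $j$. Applying (2.1) to the step from $x^k$ to a minimizer in the ball gives $0\le\delta_k\le4R\|r^k\|$. Thus

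$$\|r^k\|\ge h(\delta_k),\qquad\text{where } h(s)=\max\Big\{\frac{\varepsilon R}2,\frac s{4R}\Big\}.$$

Suppose that $k$ is not the largest element of $\mathcal B_l$. Then a later iterate lies in the ball, so $\delta_{k+1}\ge0$. Since $h$ is nondecreasing,

$$\alpha_k\le\frac{\delta_k-\delta_{k+1}}{h(\delta_k)^2}\le\int_{\delta_{k+1}}^{\delta_k}\frac{ds}{h(s)^2}.$$

The intervals of integration have disjoint interiors. These indices therefore contribute at most

$$\int_0^{2\varepsilon R^2}\frac{4\,ds}{\varepsilon^2R^2}+\int_{2\varepsilon R^2}^\infty\frac{16R^2\,ds}{s^2}=\frac{16}\varepsilon .$$

The largest element of $\mathcal B_l$, if there is one, contributes at most $1/\varepsilon$. ∎

Within a single ball, this is a form of the standard argument for descent methods in convex optimization [2], [14]. We apply it separately to the visits of the sequence to each spherical shell. This removes the need for a bound on the iterates, or for a solution to exist.

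**Corollary 2.2.** *Let $x^0=0$ and $0<\alpha\le1$, and assume that for all $k\ge0$*

$$J(x^k)-J(x^{k+1})\ge\alpha\,\|r^k\|^2/\|A\|. \tag{2.3}$$

*Then, for each $0<\varepsilon\le1$, at most $N(\varepsilon)/\alpha$ iterates satisfy $\eta(x^k)>\varepsilon$.*

*Proof.* Every term in (2.2) is at least $\alpha$. ∎

**Remark 2.3.** One step of (1.2) with residual $r$ lowers the energy by

$$\Delta(r)=r^H(\widetilde M+\widetilde M^H-\widetilde M^HA\widetilde M)r .$$

By [7, Theorem 3.4], condition (1.3) says that this form is positive definite on $\mathrm{Range}(A)$. Condition (2.3) is its quantitative version, known in algebraic multigrid as the smoothing property [17].

For stationary iterations, one further inequality removes the logarithm and controls every iterate.

**Theorem 2.4.** *Let $\mathcal R\supseteq\mathrm{Range}(A)$ be a subspace. Assume that for some $\alpha>0$ and $\mu\ge1$,*

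$$\alpha\|r\|^2\le\|A\|\,\Delta(r)\quad\text{and}\quad|r^H\widetilde Mr|\le\mu\,\Delta(r)\qquad\text{for all }r\in\mathcal R. \tag{2.4}$$

*Then the following hold for all $k\ge1$, with an absolute constant $c_0$.*

*(i) There is a matrix $E_k$, independent of $b$, such that for every $b\in\mathcal R$ the iterates (1.2) satisfy*

$$(A+E_k)x^k=b,\qquad\frac{\|E_k\|}{\|A\|}\le\frac{c_0\,\mu^2\log(2\mu)}{\alpha k}.$$

*(ii) $\|H^k\|\le1+c_0\,\mu^2\|\widetilde M\|\,\|A\|/\alpha$.*

The proof uses a numerical range argument of the kind used for products of projections in [1], [4]. The contour is similar to those used under Ritt's resolvent condition [13].

*Proof.* Let $\Pi$ be the orthogonal projector onto $\mathcal R$. The matrix $A+\delta\Pi$ satisfies (2.4) with constants tending to $\alpha,\mu$ as $\delta\downarrow0$. The iterates depend continuously on $\delta$, and we can take a limit point of the corresponding matrices $E_k$. We may therefore assume that $\mathcal R=\mathrm{Range}(A)$.

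Let $S=A^{1/2}$, and let $T$ be the restriction of $I-S\widetilde MS$ to $\mathcal R$. For $y\in\mathcal R$ we have $\|y\|^2-\|Ty\|^2=\Delta(Sy)$, so $\|T\|<1$. If $b=Sy^0$ with $y^0\in\mathcal R$, then

$$r^k=ST^ky^0,\qquad Sx^k=(I-T^k)y^0.$$

Consequently $r^k=E_kx^k$, where

$$E_k=Sf(T)S,\qquad f(z)=\frac{z^k}{1-z^k}.$$

Similarly, $AH^j=ST^jS$ gives

$$I-H^k=\widetilde M\,S\big((I-T)^{-1}-g(T)\big)S,\qquad g(z)=\frac{z^k}{1-z}. \tag{2.5}$$

We next bound the resolvent on the set

$$\Omega=\{z:1-|z|\le|1-z|/(4\mu)\},$$

which contains $1$. Let $y\in\mathcal R$ be a unit vector and $w=y^HTy$. Then $\Delta(Sy)\le1-|w|^2\le2(1-|w|)$. For $z\in\Omega$, the second inequality in (2.4) gives

$$|1-w|\le2\mu(1-|w|)\le\tfrac12|1-z|+2\mu|z-w|\le\tfrac12|1-w|+\big(2\mu+\tfrac12\big)|z-w|.$$

Hence $|1-w|\le5\mu|z-w|$, and so $\Delta(Sy)\le10\mu|z-w|$. By the first inequality in (2.4) and homogeneity,

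$$\|Sy\|^2\le K\,|y^H(zI-T)y|\quad\text{for all }y\in\mathcal R,\qquad K=10\mu\|A\|/\alpha .$$

Thus $zI-T$ is invertible. Taking $y=(zI-T)^{-1}Sv$ yields $\|Sy\|^2\le K\|Sy\|\,\|v\|$, that is,

$$\|S(zI-T)^{-1}S\|\le K\qquad\text{for }z\in\Omega. \tag{2.6}$$

Put $a=1/(4\pi\mu)$ and consider the closed curve

$$\Gamma:\quad z=\exp\big(i\theta+a(1/k-|\theta|)\big),\qquad-\pi\le\theta\le\pi .$$

Every $z$ with argument $\theta$ satisfies $|1-z|\ge|\theta|/\pi$. Points on or outside $\Gamma$ satisfy $1-|z|\le a|\theta|$, so they belong to $\Omega$. Hence $\Gamma$ encloses the spectrum of $T$.

The only pole of $f$ or $g$ on or inside $\Gamma$ is $z=1$, with residues $-1/k$ and $-1$, respectively. The residue theorem and (2.6) give

$$\|Sf(T)S\|\le K\Big(\frac1k+\frac1{2\pi}\int_\Gamma|f|\,|dz|\Big),\qquad
\|Sg(T)S\|\le K\Big(1+\frac1{2\pi}\int_\Gamma|g|\,|dz|\Big).$$

On each half of $\Gamma$ put $\varphi=k|\theta|$. Then $|dz|\le2\,d\varphi/k$ and $|f|=|e^{a(\varphi-1)+i\varphi}-1|^{-1}$. Therefore

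$$|f|\le\begin{cases}4/a,&0\le\varphi\le1/2,\\ 2\pi,&1/2\le\varphi\le2,\\ (e^{a(\varphi-1)}-1)^{-1},&\varphi\ge2.\end{cases}$$

The last function has integral $-a^{-1}\log(1-e^{-a})$ over $[2,\infty)$. So $\int_\Gamma|f|\,|dz|=O(\mu\log(2\mu)/k)$, which proves (i).

For $g$ we have $|z^k|=e^{a(1-\varphi)}$. Also $|1-z|\ge a/(2k)$ for $\varphi\le1/2$, and $|1-z|\ge1/(2\pi k)$ otherwise. So $\int_\Gamma|g|\,|dz|=O(\mu)$, and (ii) follows from (2.5) and (2.6). ∎

For Richardson's iteration, (2.4) holds with $\alpha=\mu=1$. Part (i) then recovers the bound of [6] up to a constant factor.

## 3. Applications of the fundamental estimate

Throughout this section $x^0=0$ and $0<\varepsilon\le1$. We begin with the P-regular splittings of Keller's theorem.

**Theorem 3.1.** *Let $M$ be nonsingular, let $G=M+M^H-A$ be positive definite, and put*

$$\mu=\max\{1,\|G^{-1/2}MG^{-1/2}\|\},\qquad\alpha=\frac{\|A\|}{\mu^2\|G\|}.$$

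*Then $\widetilde M=M^{-1}$ satisfies (2.4) on $\mathbb C^n$. In particular, for every $b\neq0$,*

$$\eta(x^k)\le c_0\,\mu^4\log(2\mu)\,\frac{\|G\|}{\|A\|}\cdot\frac1k .$$

*Proof.* With $d=M^{-1}r$ we have $\Delta(r)=d^HGd$. Hence $|r^Hd|=|d^HMd|\le\mu\Delta(r)$ and

$$\|r\|^2\le\|G\|\,\|G^{-1/2}Md\|^2\le\mu^2\|G\|\,\Delta(r).$$

Now apply Theorem 2.4. ∎

For Schwarz methods we use the algebraic setting of [7]. Let $R_i\in\mathbb C^{n_i\times n}$, $i=1,\dots,p$, be restriction operators with

$$\|R_i\|\le1,\qquad\sum_{i=1}^p\|R_ir\|^2\ge\|r\|^2\quad\text{for all }r. \tag{3.1}$$

This holds for Boolean restrictions to subdomains that cover all unknowns, with any overlap. The local matrices $A_i=R_iAR_i^H$ may be singular. The local solvers $\tilde A_i$ may be singular and non-Hermitian. We require that, for some $\rho<1$,

$$\|(I-\tilde A_iA_i)y\|_{A_i}\le\rho\,\|y\|_{A_i}\quad\text{for all }y\text{ and }i, \tag{3.2}$$

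and we put

$$\beta=\frac{1+\rho}{1-\rho}.$$

This is the condition on the local solvers in [7, Corollary 3.19]. Exact solvers $\tilde A_i=A_i^\dagger$ have $\beta=1$.

We also assume that the local problems are solvable:

$$b\in\mathcal R:=\{r:R_ir\in\mathrm{Range}(A_i)\text{ for all }i\}. \tag{3.3}$$

Since $\mathrm{Range}(R_iA)=\mathrm{Range}(A_i)$ [7, Lemma 3.8], the space $\mathcal R$ contains $\mathrm{Range}(A)$, and all residuals lie in $\mathcal R$. Condition (3.3) holds for every consistent system. It holds for every $b$ if the $A_i$ are nonsingular.

The coupling of the subdomains is measured by strengthened Cauchy-Schwarz inequalities

$$|y^HR_iAR_j^Hz|\le c_{ij}\|y\|_{A_i}\|z\|_{A_j},\qquad0\le c_{ij}=c_{ji}\le1,\quad c_{ii}=1 .$$

Let $q$ be the largest eigenvalue of $C=(c_{ij})$, so that $q=\|C\|$. Always $1\le q\le p$. If each subdomain is coupled through $A$ to at most $m-1$ others, one can take $q\le m$.

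For $r\in\mathcal R$ define

$$|r|_i=\|A_i^\dagger R_ir\|_{A_i}=\max\{|z^HR_ir|:\|z\|_{A_i}\le1\}.$$

Since $\|A_i\|\le\|A\|$, we have

$$|r|_i^2\ge\frac{\|R_ir\|^2}{\|A\|},\qquad\sum_i|r|_i^2\ge\frac{\|r\|^2}{\|A\|}. \tag{3.4}$$

**Lemma 3.2.** *Let $r\in\mathcal R$ and $z_i=\tilde A_iR_ir$. Let $\delta_i=2\Re\,z_i^HR_ir-\|z_i\|_{A_i}^2$ be the energy decrease produced by the correction $R_i^Hz_i$. Then*

$$|r|_i^2\le\beta\delta_i,\qquad\|z_i\|_{A_i}^2\le\beta\delta_i .$$

*Proof.* Let $y=A_i^\dagger R_ir$. By (3.2), $\|y-z_i\|_{A_i}=t|r|_i$ for some $0\le t\le\rho$. Then

$$\delta_i=\|y\|_{A_i}^2-\|y-z_i\|_{A_i}^2=(1-t^2)|r|_i^2.$$

Both quantities to be estimated are at most $(1+t)^2|r|_i^2=\frac{1+t}{1-t}\delta_i$. ∎

The energy estimates in the next two subsections follow the standard analysis of subspace correction methods [8], [9], [19]. The conclusions about backward errors come from Section 2.

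### 3.1. Application to additive Schwarz

Here $\widetilde M=\theta\sum_iR_i^H\tilde A_iR_i$ with a damping factor $\theta$.

**Theorem 3.3.** *Assume (3.1)–(3.3) and $0<\theta\le1/q$. Then additive Schwarz satisfies*

$$\eta(x^k)\le\frac{c_0\,\beta^3\log(2\beta)}{\theta k}\qquad\text{for all }k\ge1 .$$

*If the local solvers change from step to step, subject to (3.2), then at most $\beta N(\varepsilon)/\theta$ iterates have backward error above $\varepsilon$.*

*Proof.* With the notation of Lemma 3.2, $\|\sum_iR_i^Hz_i\|_A^2\le q\sum_i\|z_i\|_{A_i}^2$. Since $\theta q\le1$, (2.1) and (3.4) give

$$\Delta(r)\ge\theta\sum_i\delta_i\ge\frac\theta\beta\,\frac{\|r\|^2}{\|A\|}.$$

Moreover,

$$|r^H\widetilde Mr|\le\theta\sum_i|r|_i\|z_i\|_{A_i}\le\beta\theta\sum_i\delta_i\le\beta\Delta(r).$$

So (2.4) holds with $\alpha=\theta/\beta$ and $\mu=\beta$. Apply Theorem 2.4 and Corollary 2.2. ∎

### 3.2. Multiplicative Schwarz

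A *sweep* applies the corrections

$$x\leftarrow x+R_i^H\tilde A_iR_i(b-Ax) \tag{3.5}$$

once for each $i$, in some order. Let $x^k$ be the result of $k$ sweeps.

**Theorem 3.4.** *Assume (3.1)–(3.3).*

*(i) If the order and the local solvers are chosen arbitrarily in each sweep, subject to (3.2), then at most $\beta q^2N(\varepsilon)$ iterates have backward error above $\varepsilon$.*

*(ii) If they are the same in every sweep, then*

$$\eta(x^k)\le\frac{c_0\,\beta^3q^4\log(2\beta q)}k\qquad\text{for all }k\ge1 .$$

*Proof.* Consider one sweep with initial residual $r\in\mathcal R$, and number the subdomains in the order of their visits. Let $r_{(i)}$ be the residual just before the $i$th correction, and let $z_i,\delta_i$ be the quantities of Lemma 3.2 for $r_{(i)}$. The sweep lowers the energy by $\Delta(r)=\sum_i\delta_i$.

From $r=r_{(i)}+\sum_{j<i}AR_j^Hz_j$ we obtain

$$|r|_i\le|r_{(i)}|_i+\sum_{j<i}c_{ij}\|z_j\|_{A_j}\le\sqrt\beta\sum_jc_{ij}\sqrt{\delta_j}.$$

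Hence $\sum_i|r|_i^2\le\beta q^2\Delta(r)$. By (3.4), condition (2.3) holds with $\alpha=1/(\beta q^2)$, which proves (i).

The total correction is $\widetilde Mr=\sum_iR_i^Hz_i$. Therefore

$$|r^H\widetilde Mr|\le\Big(\sum_i|r|_i^2\Big)^{1/2}\Big(\sum_i\|z_i\|_{A_i}^2\Big)^{1/2}\le\beta q\,\Delta(r).$$

Theorem 2.4 with $\mu=\beta q$ gives (ii). ∎

Relaxed Gauss-Seidel with $0<\omega<2$ is the case $n_i=1$, $\tilde A_i=\omega/a_{ii}$, $\rho=|1-\omega|$. If the diagonal $D$ of $A$ is positive, the theorem applies to every $b\neq0$ with

$$q=\big\|\,|D^{-1/2}AD^{-1/2}|\,\big\|. \tag{3.6}$$

Here $|\cdot|$ is taken entrywise. This number is at most the largest number of nonzeros in a row of $A$.

For greedy or random selection of the subdomains, the dependence on $q$ disappears.

**Theorem 3.5.** *Assume (3.1)–(3.3), and let each step consist of one correction (3.5). If $i$ is chosen to maximize $\|R_ir^k\|$, then at most $\beta pN(\varepsilon)$ iterates have backward error above $\varepsilon$. If the indices are chosen independently and uniformly, the same bound holds for the expected number of such iterates.*

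*Proof.* By Lemma 3.2 and (3.4), a step with index $i$ has

$$\min\{\alpha_k,1/\varepsilon\}\ge\frac{\|R_ir^k\|^2}{\beta\|r^k\|^2}.$$

By (3.1), both the maximum and the mean of the right-hand side over $i$ are at least $1/(\beta p)$. The greedy case follows from (2.2). In the random case, (2.2) holds for every realization, and the event $k\in\mathcal B$ is determined before the next index is drawn. Taking expectations finishes the proof. ∎

**Remark 3.6.** Condition (2.3) is preserved if $x^{k+1}$ is replaced by any vector whose energy is no larger. The counts in Theorems 3.3 and 3.4(i) therefore remain valid when each step is followed by a line search, or by a coarse grid correction that does not increase the energy. For consistent systems they also hold for conjugate gradients with a Hermitian positive definite additive Schwarz preconditioner. Indeed, the next iterate of that method minimizes $J$ over a space containing $x^k+\widetilde Mr^k$.

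### 3.3. Gauss-Seidel in floating point arithmetic

Theorem 2.1 applies to arbitrary sequences, and so to computed ones. As in Bollen's analysis of descent methods [3], we show that the energy keeps decreasing until the residual reaches the level of the rounding errors.

We use the standard model with unit roundoff $u$ and without underflow or overflow. Put $\gamma_m=mu/(1-mu)$, assuming $mu<1$. We need the following fact [10, Lemma 8.4]. If $(c-\sum_{j<m}a_jy_j)/a_m$ is evaluated in any order, the computed value $y_m$ satisfies

$$\sum_{j\le m}a_jy_j(1+\theta_j)=c,\qquad|\theta_j|\le\gamma_m. \tag{3.7}$$

**Theorem 3.7.** *Let $A$ be real, symmetric and positive semidefinite, with positive diagonal and at most $m$ nonzeros per row. Let $q\le m$ be given by (3.6), and let $b\ne0$ be a floating point vector. Round the entries of $A$, and perform Gauss-Seidel sweeps*

$$x_i\leftarrow\Big(b_i-\sum_{j\ne i}a_{ij}x_j\Big)\Big/a_{ii}$$

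*in floating point arithmetic, starting from zero and using any order in each sweep. If*

$$16q^2\gamma_{m+1}\le\varepsilon\le1,$$

*then some computed iterate $x^k$ with $k\le3q^2N(\varepsilon)$ satisfies $\eta(x^k)\le\varepsilon$.*

*Proof.* Consider a computed sweep from $x$ to $x+d$, where $\eta(x)>\varepsilon$, and let $r=b-Ax$. Let $M$ consist of $D$ and those entries $a_{ij}$ for which $j$ is visited before $i$. Then $M+M^T-A=D$ and $\|D^{-1/2}MD^{-1/2}\|\le q$. By (3.7), with one more rounding for the entries of $A$,

$$Md=r+f,\qquad|f|\le\gamma_{m+1}|A|\,(|x|+|x+d|).$$

Put

$$s=\|D^{1/2}d\|,\qquad\sigma=\|D^{-1/2}r\|,\qquad\phi=\|D^{-1/2}f\|.$$

Since $\|D\|\le\|A\|$, we have $\sigma^2\ge\|r\|^2/\|A\|$ and $\|D^{1/2}x\|\le\sigma/\varepsilon$. Hence

$$\phi\le\gamma_{m+1}q\Big(\frac{2\sigma}\varepsilon+s\Big)\le\frac\sigma{8q}+\frac s{16}.$$

Together with $\sigma\le qs+\phi$ and $q\ge1$, this gives $\sigma\le\frac{17}{14}qs$, and then $\phi\le\frac3{14}s$. By (2.1),

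$$J(x)-J(x+d)=s^2-2f^Td\ge\frac47s^2\ge\frac{\sigma^2}{3q^2}\ge\frac1{3q^2}\,\frac{\|r\|^2}{\|A\|}.$$

Suppose that $x^0,\dots,x^{k-1}$ all have backward error above $\varepsilon$. Then Theorem 2.1 applies to the finite sequence $x^0,\dots,x^k$ and gives $k\le3q^2N(\varepsilon)$. ∎

No relation between $u$ and the condition number is assumed, and the rounded matrix may be indefinite. The theorem bounds the time at which the tolerance is first met. It makes no assertion about later computed iterates.

## 4. Sharpness of the bounds

We return to exact arithmetic. The order $1/k$ for a fixed ordering cannot be improved.

**Example 4.1.** For

$$A=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad b=\begin{bmatrix}1\\-1\end{bmatrix},$$

Gauss-Seidel gives $x^k=(2k-1,-2k)^T$ and $r^k=(2,0)^T$ for $k\ge1$. So $\eta(x^k)>1/(3k)$. By continuity, the same holds over any prescribed finite range of $k$ for the definite matrix $A+\delta I$, if $\delta>0$ is small enough.

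The next theorem shows that the logarithm in Theorems 2.1 and 3.4(i) is necessary.

**Theorem 4.2.** *There are absolute constants $c,q_0>0$ with the following property. For every sufficiently small $\varepsilon>0$ there exist a real symmetric positive definite matrix $A$ of order $O(\log\varepsilon^{-1})$ with $q\le q_0$ in (3.6), a vector $b$, and a sequence of forward and backward Gauss-Seidel sweeps starting from zero, such that*

$$\eta(x^k)>\varepsilon\qquad\text{for all }k\le c\,\varepsilon^{-1}\log\varepsilon^{-1}.$$

The construction alternates between long runs of forward sweeps and long runs of symmetric sweeps. Each run passes the error to a more slowly converging subspace and roughly doubles its norm. After $L$ runs the error is exponentially large in $L$, and removing it costs an extra factor $L$.

*Proof.* Let $L\ge1$, and let $\tau>0$ be a small absolute constant to be fixed below. All constants in $O(\cdot)$ in Steps 1–4 are independent of both $L$ and $\tau$.

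*Step 1: two quadratic forms.* Let $u_0,\dots,u_L$ be the standard basis of $\mathbb R^{L+1}$. For $s\in\{0,1\}$, let $W_s$ be block diagonal, with the block

$$\begin{bmatrix}5&2\\2&1\end{bmatrix}$$

on each index pair $(l,l+1)$ with $l\equiv s\pmod2$ and $l<L$, and with ones in the remaining diagonal positions. The eigenvalues of $W_s$ lie in $[1/6,6]$. Simultaneous diagonalization gives

$$W_0=Y^TY,\qquad36W_1=Y^T\mathrm{diag}(\omega_0,\dots,\omega_L)Y,\qquad1\le\omega_i\le1296 .$$

For $l<L$ define

$$\Phi_lv=(2v_l+v_{l+1})u_{l+1}+\sum_{i>l+1}v_iu_i .$$

If $s\equiv l\pmod 2$, the block structure shows that

$$\big(W_s(v-\Phi_lv)\big)_i=0\qquad\text{for }i>l. \tag{4.1}$$

*Step 2: the matrix.* Let $d=1297$. Let $\mathbf 1\in\mathbb R^d$ be the vector of ones, and let $F$ be the lower triangular part of $\mathbf 1\mathbf 1^T$, including the diagonal.

On the connected set $\{\zeta\in\mathbb R^d:\mathbf 1^T\zeta=0,\ \|\zeta\|^2=2\}$ we have $\zeta^TF\zeta=1$. The function $\|F^T\zeta\|^2$ equals $1$ at $(1,-1,0,\dots,0)^T$ and $1296$ at $(1,0,\dots,0,-1)^T$. So we can choose $\zeta_i$ in this set with $\|F^T\zeta_i\|^2=\omega_i$.

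Put $n=d(L+1)$. Let $\bar A$ and $\bar M_0$ be block diagonal, with $L+1$ copies of $\mathbf 1\mathbf 1^T$ and of $F$, respectively. Let $\bar M_1=\bar M_0\bar M_0^T$. Define $V:\mathbb R^{L+1}\to\mathbb R^n$ by letting the $i$th block of $Vv$ be $(Yv)_i\zeta_i$. Then

$$V^TV=2W_0,\qquad V^T\bar M_0V=W_0,\qquad V^T\bar M_1V=36W_1. \tag{4.2}$$

Consider the nested subspaces

$$Z_{-1}=\mathrm{Null}(\bar A),\qquad Z_l=V\,\mathrm{span}(u_l,\dots,u_L)\ \ (0\le l\le L),\qquad Z_{L+1}=\{0\},$$

with orthogonal projectors $\Pi_l$. Set

$$A=\bar A+\sum_{l=-1}^L\tau^{l+2}(\Pi_l-\Pi_{l+1}).$$

Then $\|A\|=d$ and $\lambda_{\min}(A)=\tau^{L+2}$.

The term with $l=-1$ is block diagonal with blocks of order $d$, and every other term in the sum has rank one. Using Frobenius norms for these blocks and terms, we get $\|\,|A-\bar A|\,\|=O(\tau)$. In particular $D=I+O(\tau)$, and $q\le2d$ for small $\tau$.

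Let $M_0$ be the lower triangular part of $A$, including the diagonal, and let $M_1=M_0D^{-1}M_0^T$. Put $H_s=I-M_s^{-1}A$. Then $H_0$ describes a forward sweep, and $H_1$ a forward sweep followed by a backward one. We have $M_s=\bar M_s+O(\tau)$.

Moreover $M_0+M_0^T-A=D$, and $M_1-A=(M_0-D)D^{-1}(M_0-D)^T$ is positive semidefinite. Since $\|F^{-1}\|\le2$, the matrices $M_s$ and $M_s+M_s^T-A$ and their inverses are all $O(1)$, and the latter matrices are positive definite. By Theorem 3.1, Theorem 2.4 applies to both splittings with absolute constants. Using $AH_s^t=E_t(I-H_s^t)$, we obtain

$$\|H_s^t\|=O(1),\qquad\|AH_s^t\|=O(1/t)\qquad\text{for all }t\ge1. \tag{4.3}$$

*Step 3: the effect of one stage.* For $0\le l<L$, *stage $l$* consists of $t=\lceil\tau^{-l-5/2}\rceil$ applications of $H_s$, where $s\equiv l\pmod2$. Let it take an error $e=Vv+w$ to $e'=H_s^te$. Write $e'=Vv'+w'$ with $Vv'=\Pi_{l+1}e'$. We claim that

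$$\|w'\|=O(\sqrt\tau\,\|e\|),\qquad\|v'-\Phi_lv\|=O(\|w\|+\sqrt\tau\,\|e\|). \tag{4.4}$$

The space $Z_{l+1}$ is invariant under $A$. The eigenvalues of $A$ are at most $\tau^{l+3}$ on it and at least $\tau^{l+2}$ on its orthogonal complement. Thus $\|w'\|\le\tau^{-l-2}\|Ae'\|$, and the first estimate follows from (4.3).

For the second, telescoping gives

$$\Pi_{l+1}M_s(e-e')=\sum_{j<t}\Pi_{l+1}AH_s^je=O(t\tau^{l+3}\|e\|)=O(\sqrt\tau\,\|e\|).$$

Replace $M_s$ by $\bar M_s$, take inner products with $Vu_i$ for $i>l$, and use (4.2). This shows that the components of $W_s(v-v')$ with index above $l$ form a vector of norm $O(\|w\|+\sqrt\tau\|e\|)$. By (4.1), the same is true of $W_s(\Phi_lv-v')$.

The vector $\Phi_lv-v'$ is supported on those indices, and every principal submatrix of $W_s$ has eigenvalues at least $1/6$. This proves (4.4).

*Step 4: the sequence of sweeps.* Take $x^*=Vu_0$ and $b=Ax^*$, so that the initial error $e=x^*-x^0$ is $Vu_0$. Perform stages $0,\dots,L-1$.

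We show by induction that after $l$ stages the error is $Vv+w$, where $v$ is supported on the indices $\ge l$ and, with $a=v_l$,

$$a\ge(3/2)^l,\qquad\|v-au_l\|\le a/4,\qquad\|w\|\le\tau^{1/4}a. \tag{4.5}$$

This holds for $l=0$. If it holds for some $l<L$, then $\|e\|=O(a)$, and (4.4) gives

$$v'=\Phi_lv+O(\tau^{1/4}a),\qquad w'=O(\sqrt\tau\,a).$$

Component $l+1$ of $\Phi_lv$ is at least $7a/4$, and its other components have joint norm at most $a/4$. For small $\tau$, therefore, $a'=v'_{l+1}\ge3a/2$. The other components of $v'$ have joint norm at most $3a/8\le a'/4$, and $\|w'\|\le\tau^{1/4}a'$. This proves (4.5).

After $L$ stages we have $v=au_L$ with $a\ge(3/2)^L$. Now repeat stage $L-1$ another $L$ times. Since $\Phi_{L-1}u_L=u_L$, (4.4) shows that for small $\tau$ each repetition gives $a'\ge2a/3$ and preserves $\|w\|\le\tau^{1/4}a$. Fix $\tau$ so that all the preceding requirements hold.

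At the end of each of these $2L$ stages we have $a\ge1$. Since $w\perp Vv$ at those times, (4.2) gives $\|e\|\ge1/\sqrt3$.

*Step 5: the backward error.* From any point within a stage, the remaining sweeps of that stage have a product of norm $O(1)$. This follows from (4.3) and the boundedness of a single backward sweep. Hence the norm of the error after every sweep is bounded below by a positive absolute constant. As $\|x^*\|=O(1)$, there is an absolute constant $c_1>0$ such that every iterate $x=x^*-e$ satisfies

$$\eta(x)\ge\frac{\tau^{L+2}\|e\|}{d\,(\|x^*\|+\|e\|)}>c_1\tau^{L+2}.$$

The number of sweeps performed is at least $L\tau^{-L-3/2}$.

Given a small $\varepsilon$, choose the largest $L$ with $c_1\tau^{L+2}\ge\varepsilon$. Then $L$ is of exact order $\log\varepsilon^{-1}$, and $\tau^{-L-3/2}>c_1\tau^{3/2}/\varepsilon$. The theorem follows. ∎

## 5. Conclusions

Energy reduction was known to imply convergence for consistent Hermitian semidefinite systems. We have shown that its quantitative form implies a universal bound on the backward error of iterations started from zero, even when the system has no solution. The bound covers P-regular splittings and Schwarz methods with uniformly contractive local solvers, including singular local problems and changing, greedy, or random orderings. For Gauss-Seidel, the bound on the time to reach a tolerance persists in floating point arithmetic down to a multiple of the unit roundoff.

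For bounded coupling and local contraction factors bounded away from one, the worst-case number of sweeps is of order $\varepsilon^{-1}$ in the stationary case and $\varepsilon^{-1}\log\varepsilon^{-1}$ when the ordering may vary. We do not claim that the dependence on $q$ and $\beta$ is optimal, and we leave open whether the logarithm is needed for greedy or random selection.
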